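# PATHWISE STOCHASTIC CONTROL PROBLEMS AND THE DISCLOSURE OF INSIDE INFORMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the pathwise control problem of Buckdahn and Ma, the cost is conditioned on the whole path of an extra Brownian motion $B$, while the "legal" controls are adapted to an independent Brownian motion $W$. We ask how much of $B$ can be read off from the solution. Let $B$ be scalar. Suppose that on some half-space the dynamics do not depend on the state, the $W$-diffusion is uncontrolled and nondegenerate, and $B$ acts transversally to the boundary. Suppose also that the running cost there depends on the state through a nonzero additive term of one sign, which vanishes on a smaller half-space. We prove that the value function at a single time, restricted to any ball in the smaller half-space, determines all future increments of $B$. An $m$-dimensional $B$ is recovered from $m$ such half-spaces in independent directions. If moreover both noises are additive everywhere and the Hamiltonian is smooth and strictly concave, then one trajectory of an optimal wider-sense control, observed along with the noises for an arbitrarily short time, discloses the whole of $B$. For uncontrolled periodic problems with additive noises, we show that recovery always fails on the circle and can hold on tori of dimension at least three.

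**Key words.** pathwise stochastic control, stochastic HJB equation, inside information, backward uniqueness, unique continuation, Müntz theorem

**AMS subject classifications.** 93E20, 60H15, 35R30

## 1. Introduction

This paper concerns the information contained in the solution of a *pathwise stochastic control problem*. Such problems go back to Davis and Burstein [7] and Lions and Souganidis [17], and we use the formulation of Buckdahn and Ma [5]. A simple instance is

$$dX_t=\alpha_t\,dt+dW_t+dB_t,\qquad X_s=x,\qquad |\alpha_t|\le1, \tag{1.1}$$

$$V(s,x)=\operatorname*{essinf}_{\alpha}E\Big\{H(X_T)+\int_s^T\Big[f(X_t)-\sqrt{1-\alpha_t^2}\Big]dt\,\Big|\,\mathcal F^B_T\Big\}. \tag{1.2}$$

Here $W$ is the market noise, $B$ is known in advance to one investor, and $f\ge0$ is a smooth, nonzero penalty with compact support. The investor may only choose among strategies adapted to $W$, which are called "legal" in [5]. The choice itself, however, depends on $B$. It is therefore natural to ask *how much of the inside information the investor gives away*.

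Buckdahn and Ma point out that $V(s,\cdot)$ depends only on the increments of $B$ over $[s,T]$. Our question is the converse: does $V(s,\cdot)$ determine these increments? One might expect not. The noise in (1.1) is scalar and acts by translations, and its effect has been smoothed by a parabolic equation by the time it reaches $V(s,\cdot)$. Backward uniqueness does not settle the matter, since it compares solutions driven by the *same* path. Indeed, if $f\equiv0$, then $V(s,\cdot)$ sees only $B_T-B_s$.

We show that in (1.1)–(1.2) nothing is lost. The restriction of $V(s,\cdot)$ to any interval beyond the support of $f$ determines $B_t-B_s$ for all $t\in[s,T]$. Moreover, if $X$ starts beyond that support, then one realization of $W$ and of the optimal strategy on $[0,\varepsilon]$ determines $B$ on $[0,T]$, however small $\varepsilon$ is.

The first statement (Theorem 5.1) holds whenever the problem has enough *edges*. Roughly, an edge is a half-space on which the problem is translation invariant and uniformly parabolic, with uncontrolled diffusion, except for a running cost of one sign that switches off at a hyperplane. Away from these half-spaces the coefficients are as general as in [5]: the diffusion may be controlled and degenerate, and the noise fields need not commute. The second statement (Theorem 6.1) also requires additive noises and a smooth, strictly concave Hamiltonian. It implies that the enlarged filtration used for the wider-sense controls of [5] cannot be reduced, even on a short initial interval. Both results concern exact observations, and we claim no stability.

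The work on pathwise control known to us treats the direct problem, from the noise to the value function and the optimal control; see [2, 7, 8] and, for the most general theory, Friz, Lê, and Zhang [12]. Inverse results in a similar spirit are the nonexistence of finite-dimensional filters [6] and the theorem of Le Jan and Qian [15] that the signature determines the Brownian path. The former says that the solution of a stochastic PDE is infinite-dimensional, not that it determines the noise. The latter starts from all iterated integrals of the path, which are not available here. To our knowledge, the recovery of the noise from one time slice of a stochastic HJB equation has not been studied.

Our proof has two steps. After a Doss–Sussmann shift, the noise only moves the source $f$. The backward uniqueness theorem of Escauriaza, Seregin, and Šverák [10] then recovers the solution far from the source at all times. It remains to locate the source from its far field. This is not automatic, because the far field of a smooth source may continue through it. Our main step, Theorem 4.1, shows that *this almost surely never happens when the source moves along a Brownian path*. The statement is analogous to "corners always scatter" [3], and reading distances from exponential rates is the idea of the enclosure method [13]. The mechanism here is different. A continuation would depend only on the noise already seen, and so could not respond fast enough to fresh noise.

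Section 2 gives the assumptions and the results we quote, and section 3 introduces the moving frame. Section 4 proves the noncontinuation theorem. Sections 5 and 6 treat the value function and the optimal controls. The appendix contains counterexamples and the periodic case.

## 2. Formulation and preliminaries

Let $W$ and $B$ be independent Brownian motions of dimensions $d$ and $m$. Put

$$\mathcal F_t=\mathcal F^W_t\vee\mathcal F^B_t,\qquad \mathcal G_t=\mathcal F^W_t\vee\mathcal F^B_T,\qquad \mathcal F^B_{s,T}=\sigma\{B_t-B_s:s\le t\le T\}.$$

All $\sigma$-fields are completed. Let $U$ be a compact metric space. As in [5], $\mathcal A$ and $\widetilde{\mathcal A}$ denote the $U$-valued processes that are progressively measurable for $\{\mathcal F^W_t\}$ and $\{\mathcal G_t\}$, respectively. For $\alpha\in\mathcal A$, the state $X$ takes values in $\mathbb R^n$ and solves

$$dX_t=b(X_t,\alpha_t)dt+\sigma(X_t,\alpha_t)dW_t+\theta(X_t)\circ dB_t,\qquad X_s=x. \tag{2.1}$$

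The value function is

$$V(s,x)=\operatorname*{essinf}_{\alpha\in\mathcal A}E\Big\{H(X_T)+\int_s^T\ell(X_t,\alpha_t)dt\,\Big|\,\mathcal F^B_T\Big\}. \tag{2.2}$$

**(H1)** The functions $b,\sigma,\ell,H$ are bounded and continuous, and Lipschitz in $x$ uniformly in $u\in U$. Moreover, $\theta$ is bounded, with bounded continuous derivatives up to order four.

By [12, Theorems 5.3 and 7.4], we have $V(s,x)=\mathcal V(s,x;\mathbf B)$ a.s. Here $\mathbf B$ is the Stratonovich rough path lift of $B$, and $\mathcal V(s,x;\mathbf w)$ is the value of the problem driven by the deterministic rough path $\mathbf w$. The function $\mathcal V$ is bounded and jointly continuous, and it depends only on the restriction of $\mathbf w$ to $[s,T]$. We always use this version of $V$. In particular, $V(s,\cdot)$ is $\mathcal F^B_{s,T}$-measurable. We write $\omega$ for the path of $B$.

**Definition 2.1.** *The problem has an* edge *in the direction of a unit vector $e$ if there are $c\in\mathbb R$ and $\delta>0$ such that, for $e\cdot x>c-\delta$ and all $u\in U$,*

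$$\sigma\sigma^T(x,u)=I,\qquad\theta(x)=\theta_0,\qquad b(x,u)=b_0(u),\qquad\ell(x,u)=\ell_0(u)+f(x).$$

*Here $f$ does not change sign on this half-space, and $\sup\{e\cdot x:f(x)\ne0\}=c$.*

Any constant positive definite $\sigma\sigma^T$ reduces to $I$ by a linear change of coordinates. No condition is placed on the rate at which $f$ vanishes.

**(H2)** The problem has edges in directions $e_1,\dots,e_m$, at levels $c_1,\dots,c_m$, with the same $\theta_0,b_0,\ell_0$. The vectors $\theta_0^Te_1,\dots,\theta_0^Te_m$ form a basis of $\mathbb R^m$.

We call $\mathcal O=\bigcup_i\{x:e_i\cdot x>c_i\}$ the *free region*. It is connected, because the $e_i$ are linearly independent. For $m=1$, assumption (H2) concerns a single half-space. For any $m\le n$ it holds if $\theta_0$ is injective, the identities of Definition 2.1 hold everywhere, and $f\ge0$ is nonzero with compact support.

Set

$$\mathcal H_0(p)=\min_{u\in U}\{b_0(u)\cdot p+\ell_0(u)\}.$$

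This function is Lipschitz with constant $L=\sup|b|$. We shall use two known uniqueness theorems.

**Proposition 2.2.** *Let $G\subset\mathbb R^n$ be open and connected, and let $z\in C^{1,2}((t_0,t_1]\times G)$ satisfy*

$$|\partial_tz-\tfrac12\Delta z|\le L|\nabla z|. \tag{2.3}$$

(i) *If $z(t_1,\cdot)$ vanishes to infinite order at a point of $G$, then $z(t_1,\cdot)\equiv0$.*

(ii) *If $G$ is a half-space, $z$ is bounded, and $z(t_1,\cdot)\equiv0$, then $z\equiv0$.*

Part (i) is space-like strong unique continuation [1, 11]; see also [9]. Part (ii) is [10, Theorem 5.1], after a time reversal and an exhaustion by smaller half-spaces. It requires no boundary condition.

## 3. The equation in a moving frame

Fix an edge $(e,c,\delta)$. We reverse time and follow the noise:

$$\xi_t=\theta_0(B_{T-t}-B_T),\qquad v(t,y)=V(T-t,\,y+\xi_t).$$

Then $v(t,\cdot)$ and $\xi_t$ are functions of the reversed Brownian motion $B_{T-\cdot}-B_T$ on $[0,t]$. Write $\Pi_a=\{y:e\cdot y>a\}$. In the new frame the edge is at level $\gamma_t=c-e\cdot\xi_t$.

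**Lemma 3.1.** *Almost surely, $v$ is a classical solution of*

$$\partial_tv=\tfrac12\Delta v+\mathcal H_0(\nabla v)+f(y+\xi_t),\qquad 0<t\le T,\quad y\in\Pi_{\gamma_t-\delta}. \tag{3.1}$$

*Proof.* Choose smooth paths $w^k$ whose lifts converge to $\mathbf B(\omega)$. For each of them, $\mathcal V$ is an ordinary value function. It is therefore a viscosity solution of the HJB equation with the additional transport term $\theta\dot w^k\cdot\nabla$. On the half-space of Definition 2.1 a translation removes this term, and we obtain (3.1) with $w^k$ in place of $B$.

By the continuity of $\mathcal V$ and the stability of viscosity solutions, $v$ solves (3.1) in the viscosity sense. Now $\mathcal H_0$ is Lipschitz and the source is Hölder continuous. Hence on each small cylinder the Dirichlet problem with data $v$ has a classical solution, which equals $v$ by comparison. ∎

A *free solution* is a classical solution of (3.1) with $f$ replaced by $0$. Thus $v$ is a free solution where $e\cdot y>\gamma_t$, and the difference of two free solutions satisfies (2.3).

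Let $\Gamma(t,y)=(2\pi t)^{-n/2}e^{-|y|^2/2t}$. We need heat kernel bounds with the exact exponent. Sharp bounds of this kind are in [19]; we include a short proof of the form we use.

**Lemma 3.2.** *Let $Z_r=y_0+\int_0^r\mu_{r'}dr'+W'_r$, where $W'$ is a Brownian motion and $\mu$ is progressively measurable with $|\mu|\le L$. For every $R$ there is $C_1=C_1(n,L,R)$ such that, for $r\le1$ and Borel $\varphi\ge0$ supported in $\{|y-y_0|\le R\}$,*

$$C_1^{-1}\int\Gamma(r,y_0-y)\varphi(y)dy\le E\varphi(Z_r)\le C_1\int\Gamma(r,y_0-y)\varphi(y)dy.$$

*Proof.* Let $G_\pm=\Gamma e^{\pm\psi}$, where

$$\psi=L\sqrt{|y|^2+t}+\big((n+2)L+3L^2\big)\sqrt t.$$

Then $|\nabla G_\pm|/G_\pm\le|y|/t+L$, and

$$\pm\frac{(\partial_t-\frac12\Delta)G_\pm}{G_\pm}=\partial_t\psi-\tfrac12\Delta\psi+\frac yt\cdot\nabla\psi\mp\tfrac12|\nabla\psi|^2.$$

We have $|\nabla\psi|\le L$, $\Delta\psi\le nL/\sqrt t$, and $y\cdot\nabla\psi/t\ge L|y|/t-L/\sqrt t$. It follows that

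$$\pm(\partial_t-\tfrac12\Delta)G_\pm\ge L|\nabla G_\pm|\qquad\text{for }t\le1.$$

For continuous, compactly supported $\varphi\ge0$, Itô's formula shows that $(G_\pm(r-r')*\varphi)(Z_{r'})$ is a supermartingale in $r'$ for the upper sign and a submartingale for the lower sign. Since $G_\pm(t)$ tends to the Dirac mass as $t\downarrow0$, the law of $Z_r$ has a density between $G_-(r,y_0-\cdot)$ and $G_+(r,y_0-\cdot)$. ∎

## 4. Noncontinuation across the edge

We now show that the far field of $v$ cannot be continued past the edge as a free solution.

**Theorem 4.1.** *Assume* (H1), *and let the problem have an edge in a direction $e$ with $\theta_0^Te\ne0$. Then the following holds almost surely. Let $0<t_0<t_1\le T$ and $a<A$, and let $v^\sharp$ be a bounded free solution on $(t_0,t_1)\times\Pi_a$ that coincides with $v$ on $(t_0,t_1)\times\Pi_A$. Then $\gamma_t\le a$ for all $t\in(t_0,t_1)$.*

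*Proof.* **Step 1: fixing the past.** It suffices to consider rational $t_0<t_*<t_1$, $a<A$, and $M$. Let $E$ be the event that $\gamma_{t_*}>a$ and that such a $v^\sharp$ exists with $|v^\sharp|\le M$. By interior estimates, the free solutions bounded by $M$ form a compact set for locally uniform convergence, so $E$ is measurable.

Suppose that $P(E)>0$. By Fubini's theorem we can fix the reversed Brownian path on $[0,t_*]$ so that a set $\mathcal E$ of its continuations, of positive Wiener measure, has the following properties. Every continuation in $\mathcal E$ gives a path in $E$ for which (3.1) holds, and all of them give the same function $v(t_*,\cdot)$.

Take two continuations in $\mathcal E$, and label the corresponding objects by superscripts $1$ and $2$. The functions $v^{\sharp1}(t_*,\cdot)$ and $v^{\sharp2}(t_*,\cdot)$ agree on $\Pi_A$, and hence on $\Pi_a$ by Proposition 2.2(i).

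Move the time origin to $t_*$, and translate $x$ and $y$ so that $\xi_0=0$ and $c=0$. Then $a<0$. The differences $z=v^1-v^2$ and $z^\sharp=v^{\sharp1}-v^{\sharp2}$ satisfy

$$z(0,\cdot)=0,\qquad z^\sharp(0,\cdot)=0\ \text{ on }\Pi_a,\qquad z=z^\sharp\ \text{ on }\Pi_A. \tag{4.1}$$

We assume $f\ge0$. If $f\le0$, the argument applies to $-z$ and $-f$.

**Step 2: an upper bound.** Put $\delta_0=\frac14\min(-a,\delta)$ and $\eta=\theta_0\theta_0^Te$, so that $e\cdot\eta>0$. Choose $x_0$ with $f(x_0)>0$ and $e\cdot x_0>-\delta_0$. For $\rho$ large, let

$$y^*=x_0+\rho e,\qquad R=\rho+\delta_0,\qquad R'=\rho+2\delta_0,\qquad g=f\,\mathbf 1_{\{|x-y^*|\le R'\}}.$$

The ball $\{|x-y^*|\le R'\}$ lies in $\Pi_{-3\delta_0}$. If $g(x)\ne0$, then $\nu=y^*-x$ satisfies $e\cdot\nu\ge\rho-\delta_0$ and $|\nu|\le R'$. The component of $\nu$ orthogonal to $e$ is therefore $O(\sqrt\rho)$. We fix $\rho$ so large that $y^*\in\Pi_A$ and

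$$4\le|\nu|\le R',\qquad\nu\cdot\eta\ge1\qquad\text{whenever }g(y^*-\nu)\ne0. \tag{4.2}$$

Let $\varepsilon$ be small, and suppose that both continuations satisfy

$$\sup_{t\le\varepsilon}|\xi_t|\le\delta_0. \tag{4.3}$$

On $[0,\varepsilon]\times\{|y-y^*|\le R\}$, equation (3.1) gives

$$\partial_tz=\tfrac12\Delta z+\mu\cdot\nabla z+g(y+\xi^1_t)-g(y+\xi^2_t),$$

where $\mu$ is Borel and $|\mu|\le L$. Extend $\mu$ by zero, and let $Z$ be a weak solution of

$$dZ_r=\mu(\varepsilon-r,Z_r)dr+dW'_r,\qquad Z_0=y^*.$$

The probability that $Z$ leaves the ball of radius $R$ about $y^*$ by time $\varepsilon$ is at most

$$q_\varepsilon=P\Big\{\sup_{r\le\varepsilon}|W'_r|\ge R-L\varepsilon\Big\},\qquad\text{and}\qquad\lim_{\varepsilon\downarrow0}\varepsilon\log q_\varepsilon=-\frac{R^2}2. \tag{4.4}$$

Apply Itô's formula to $z(\varepsilon-r,Z_r)$ up to the exit time. Since $z$ and $g$ are bounded and $z(0,\cdot)=0$, we get

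$$\Big|z(\varepsilon,y^*)-E\int_0^\varepsilon\big[g(Z_r+\xi^1_{\varepsilon-r})-g(Z_r+\xi^2_{\varepsilon-r})\big]dr\Big|\le Cq_\varepsilon .$$

The same argument for $z^\sharp$, whose equation has no source, gives $|z^\sharp(\varepsilon,y^*)|\le2Mq_\varepsilon$. By (4.1) and Lemma 3.2,

$$C_1^{-1}\Phi(\xi^1)-C_1\Phi(\xi^2)\le Cq_\varepsilon, \tag{4.5}$$

where

$$\Phi(\xi)=\int g(y^*-\nu)\int_0^\varepsilon\Gamma(\varepsilon-t,\nu+\xi_t)\,dt\,d\nu.$$

The constants do not depend on $\varepsilon$ or on the two continuations.

**Step 3: the potential $\Phi$ depends on the noise at time scale $\varepsilon^2$.** Substitute $t=\varepsilon^2\tau$ and $\zeta_\tau=\varepsilon^{-1}\xi_{\varepsilon^2\tau}$. A direct computation gives

$$\int_0^\varepsilon\Gamma(\varepsilon-t,\nu+\xi_t)dt=\varepsilon^2\,\Gamma(\varepsilon,\nu)\,I(\nu,\zeta),$$

with

$$I(\nu,\zeta)=\int_0^{1/\varepsilon}(1-\varepsilon\tau)^{-n/2}\exp\Big(-\frac{Q_\tau}{1-\varepsilon\tau}\Big)d\tau,\qquad Q_\tau=\tfrac12|\nu|^2\tau+\nu\cdot\zeta_\tau+\tfrac\varepsilon2|\zeta_\tau|^2 .$$

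Extend the Brownian motion to $[0,\infty)$. For $K>0$ consider the sets of paths

$$A_1=\{|\zeta_\tau+K\eta|\le1\text{ for }1\le\tau\le2\},\qquad A_2=\{|\zeta_\tau|\le1+\tau\text{ for all }\tau\ge0\}.$$

Both have positive probability, because $\eta$ is in the range of $\theta_0$. By scaling, these probabilities do not depend on $\varepsilon$. Let $\nu$ satisfy (4.2).

On $A_2$ we have $Q_\tau\ge2\tau-R'$. For $\varepsilon\tau\le\frac12$, the integrand of $I$ is thus at most $2^{n/2}e^{2R'-2\tau}$. For $\varepsilon\tau>\frac12$ and $\varepsilon$ small, we have $Q_\tau\ge\tau+1$, and the integrand is at most $e^{-\tau}\sup_{0<q\le1}q^{-n/2}e^{-1/q}$. Hence $I\le C_2$, with $C_2$ independent of $K$ and $\varepsilon$.

On $A_1$, for $\varepsilon$ small and $1\le\tau\le2$, we have $Q_\tau\le R'^2+R'+1-K$. Hence $I\ge\exp(K-R'^2-R'-1)$ when $K$ is large. We fix $K$ so that this lower bound exceeds $C_1(1+C_1C_2)$.

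**Step 4: the contradiction.** Brownian scaling is mixing, since it is the shift of a stationary Ornstein–Uhlenbeck process. Therefore

$$P(\mathcal E\cap\{\zeta\in A_i\})\to P(\mathcal E)P(A_i)>0\qquad\text{as }\varepsilon\downarrow0,\quad i=1,2.$$

The probability of (4.3) tends to one. So for every small $\varepsilon$ we can choose two continuations in $\mathcal E$ that satisfy (4.3), with $\zeta^1\in A_1$ and $\zeta^2\in A_2$. By Step 3, inequality (4.5) yields

$$\varepsilon^2\int g(x)\,\Gamma(\varepsilon,y^*-x)\,dx\le Cq_\varepsilon .$$

Since $g$ is continuous and positive at $x_0$, the left side is at least $\exp(-(\rho^2+o(1))/2\varepsilon)$. This contradicts (4.4), because $R>\rho$. ∎

## 5. The information in the value function

We can now answer the question of the introduction.

**Theorem 5.1.** *Assume* (H1) *and* (H2). *There is a Borel set $\Omega_0$ of full Wiener measure with the following property. Let $\omega,\omega'\in\Omega_0$ and $s\in[0,T)$. Suppose that, for some constant $\kappa$, the function*

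$$V(s,\cdot;\omega)-V(s,\cdot;\omega')-\kappa$$

*vanishes to infinite order at some point of $\mathcal O$. Then $\omega_t-\omega_s=\omega'_t-\omega'_s$ for all $t\in[s,T]$. Consequently, for every nonempty open set $G\subset\mathcal O$,*

$$\sigma\{V(s,x):x\in G\}=\mathcal F^B_{s,T}. \tag{5.1}$$

*Proof.* Choose $\Omega_0$ so that Lemma 3.1 and Theorem 4.1 hold on it for each of the $m$ edges. Put $t_1=T-s$. Let $(v,\xi)$ and $(v',\xi')$ correspond to $\omega$ and $\omega'$. Replace the second pair by

$$v'(t,\,y+\xi_{t_1}-\xi'_{t_1})+\kappa\qquad\text{and}\qquad\xi'_t-\xi'_{t_1}+\xi_{t_1}.$$

This preserves (3.1) and the conclusion of Theorem 4.1, and now $\xi_{t_1}=\xi'_{t_1}$.

On every compact subset of $\mathcal O-\xi_{t_1}$, both $v$ and $v'$ are free solutions for $t\le t_1$ close to $t_1$. Their difference at time $t_1$ vanishes to infinite order at one point. By Proposition 2.2(i) and connectedness, $v(t_1,\cdot)=v'(t_1,\cdot)$ on $\mathcal O-\xi_{t_1}$.

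Fix $e=e_i$, and let $A>\max_{t\le t_1}\max(\gamma_t,\gamma'_t)$. Both functions are bounded free solutions on $(0,t_1]\times\Pi_A$. By Proposition 2.2(ii), they coincide there.

Suppose that $\gamma_t>\gamma'_t$ for some $t\in(0,t_1)$. Then there are a level $a$ and a time interval on which $\gamma'<a<\gamma$. On that interval, $v'$ is a bounded free solution in $\Pi_a$ that agrees with $v$ in $\Pi_A$. This contradicts Theorem 4.1.

Exchanging the two paths, we conclude that $\gamma=\gamma'$ on $[0,t_1]$. In terms of the original paths,

$$e_i\cdot\theta_0(\omega_t-\omega_s)=e_i\cdot\theta_0(\omega'_t-\omega'_s),\qquad s\le t\le T.$$

The vectors $\theta_0^Te_i$ span $\mathbb R^m$, so the first assertion follows.

For (5.1), let $F(\omega)$ be the sequence of values of $V(s,\cdot;\omega)$ on a countable dense subset of $G$. On $\Omega_0$, the Borel map $\omega\mapsto(\omega_t-\omega_s)_{t\ge s}$ is constant on the fibres of $F$. By Lusin's separation theorem [14, Theorem 14.7], it is a Borel function of $F$. The reverse inclusion was noted in section 2. ∎

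*Remark 5.2.* The proof treats each edge separately. Thus, for any $m$, a single edge with $\theta_0^Te\ne0$ already determines the component $e\cdot\theta_0(B_t-B_s)$ for $s\le t\le T$.

## 6. The information in an optimal control

An outside observer sees one realization of a strategy, not the value function. We show that this is enough under the following further assumption.

**(H3)** $d=n$, and $\sigma\equiv I$, $\theta\equiv\theta_0$ on $\mathbb R^n$. The Hamiltonian $\mathcal H(x,p)=\min_u\{b(x,u)\cdot p+\ell(x,u)\}$ is $C^\infty$ and strictly concave in $p$.

Problem (1.1)–(1.2), with bounded Lipschitz $H$, satisfies (H1)–(H3). Its Hamiltonian is $f(x)-\sqrt{1+p^2}$.

Fix the initial state $x$ at time $0$. For $\beta\in\widetilde{\mathcal A}$, the wider-sense state of [5] is $X=Y+\theta_0B$, where

$$Y_t=x+\int_0^tb(Y_r+\theta_0B_r,\beta_r)dr+W_t .$$

Let $\widetilde J(\beta)$ be the conditional cost in (2.2) for this state and control. We call $\beta$ *optimal* if $\widetilde J(\beta)=V(0,x)$ a.s. We regard $\beta|_{[0,t]}$ as a random element of $L^0([0,t];U)$, and write $\mathcal F^\beta_t$ for the $\sigma$-field it generates.

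**Theorem 6.1.** *Assume* (H1)–(H3). *Then an optimal control exists. For each $\varepsilon\in(0,T)$ there is a Borel map $\Psi$ such that, for every $\beta\in\widetilde{\mathcal A}$,*

$$B=\Psi\big((W,B,\beta)|_{[0,\varepsilon]}\big)\qquad\text{a.s. on }\{\widetilde J(\beta)=V(0,x)\}. \tag{6.1}$$

*If $x\in\mathcal O$, then $\Psi$ can be chosen to depend only on $(W,\beta)|_{[0,\varepsilon]}$. In particular, every optimal control satisfies, for all $t>0$,*

$$\mathcal F_t\vee\mathcal F^\beta_t=\mathcal G_t,\qquad\text{and}\qquad\mathcal F^W_t\vee\mathcal F^\beta_t=\mathcal G_t\quad\text{if }x\in\mathcal O .$$

*Proof.* **Step 1: verification.** Let $\widetilde V(t,y)=V(t,y+\theta_0B_t)$. As in Lemma 3.1, it is a.s. a bounded classical solution of

$$\partial_t\widetilde V+\tfrac12\Delta\widetilde V+\mathcal H(y+\theta_0B_t,\nabla\widetilde V)=0\qquad\text{on }[0,T)\times\mathbb R^n. \tag{6.2}$$

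We shrink $\Omega_0$ so that this holds on it. By interior Schauder estimates, every spatial derivative of $\widetilde V$ is of class $C^{1,2}$.

Put $p_t=\nabla\widetilde V(t,Y_t)$. Since $B$ is $\mathcal G_0$-measurable, Itô's formula and localization give

$$\widetilde J(\beta)-V(0,x)=E\Big\{\int_0^T\big[b(X_t,\beta_t)\cdot p_t+\ell(X_t,\beta_t)-\mathcal H(X_t,p_t)\big]dt\,\Big|\,\mathcal F^B_T\Big\}. \tag{6.3}$$

The integrand is nonnegative. If $u$ attains the minimum in $\mathcal H(x,p)$, then $b(x,u)=\nabla_p\mathcal H(x,p)$.

The feedback drift $\nabla_p\mathcal H(y+\theta_0B_t,\nabla\widetilde V(t,y))$ is bounded, and locally Lipschitz in $y$ for $t<T$. So the closed-loop equation has a strong solution. A Borel selection of minimizers along this solution is an optimal control.

**Step 2: recovering $p$.** On $\{\widetilde J(\beta)=V(0,x)\}$, identity (6.3) gives

$$\int_0^tb(X_r,\beta_r)dr=\int_0^t\nabla_p\mathcal H(X_r,p_r)dr\qquad\text{for all }t<T.$$

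The process $X$ is a pathwise, nonanticipating function of $(W,B,\beta)$. The map $\nabla_p\mathcal H(X_t,\cdot)$ is injective, by strict concavity. Hence $p$ on $[0,\varepsilon)$ is a fixed Borel function of $(W,B,\beta)|_{[0,\varepsilon]}$.

If $x\in\mathcal O$, then $X$ stays in $\mathcal O$ during a random initial interval of positive length. On that interval,

$$p_t=(\nabla\mathcal H_0)^{-1}\Big(\frac d{dt}\int_0^tb_0(\beta_r)dr\Big),$$

which involves $\beta$ alone.

**Step 3: recovering all derivatives.** We differentiate repeatedly along the Brownian path, as one does for stochastic Taylor expansions (cf. [4]). For a multi-index $k$, put $Z^k_t=\partial^k\widetilde V(t,Y_t)$. Itô's formula gives

$$[Z^k,W^j]_t=\int_0^t\partial_j\partial^k\widetilde V(r,Y_r)\,dr. \tag{6.4}$$

After conditioning on $B$ and stopping, $Z^k$ is an Itô process with bounded coefficients. The covariation in (6.4) is therefore the almost sure limit of the dyadic sums of products of increments, at all dyadic times.

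It follows that $\partial_j\partial^k\widetilde V(\cdot,Y)$ is obtained from $(Z^k,W)$ by a fixed Borel operation, and that its values on any interval $[0,t)$ require only the input on $[0,t)$. Start from the components of $p$ and iterate. The germ of $(p,W)$ at time $0$ then determines

$$\big(\partial^kV(0,x)\big)_{|k|\ge1}. \tag{6.5}$$

**Step 4: recovering $B$.** If $x\in\mathcal O$, Theorem 5.1 shows that (6.5) determines $\omega\in\Omega_0$.

For general $x$, let $\omega,\omega'\in\Omega_0$ agree on $[0,\varepsilon]$ and give the same sequence (6.5). The corresponding solutions of (6.2) solve the same equation on $[0,\varepsilon]\times\mathbb R^n$. After a time reversal, their difference satisfies (2.3). By Proposition 2.2(i), $V(0,\cdot;\omega)-V(0,\cdot;\omega')$ is constant on $\mathbb R^n$. Theorem 5.1 now gives $\omega=\omega'$.

In both cases, Lusin's theorem provides a Borel inverse. Composing it with the maps of Steps 2 and 3 proves (6.1). The identities between $\sigma$-fields follow, since $\beta$ is adapted to $\{\mathcal G_t\}$. ∎

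**Corollary 6.2.** *Assume* (H1)–(H3). *Let $\mathcal F^B_\varepsilon\subset\mathcal K\subset\mathcal F^B_T$ be a $\sigma$-field such that the conditional law of $B$ given $\mathcal K$ is a.s. atomless. If $\beta\in\widetilde{\mathcal A}$ and $\beta|_{[0,\varepsilon]}$ is $\mathcal F^W_\varepsilon\vee\mathcal K$-measurable, then $\widetilde J(\beta)>V(0,x)$ almost surely.*

*Proof.* By (6.1), on the event where equality holds, $B$ coincides with an $\mathcal F^W_T\vee\mathcal K$-measurable path. The conditional law of $B$ given this $\sigma$-field is atomless, so the event is null. ∎

In particular, every fixed legal control is almost surely strictly suboptimal. The same is true of a controller who, during $[0,\varepsilon]$, knows all of $B$ except its bridge over one arbitrarily short later interval.

## 7. Appendix (counterexamples and periodic problems)

We examine the role of the hypotheses. Two counterexamples are immediate.

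First, if the identities of Definition 2.1 hold everywhere with $f\equiv0$, then $V(s,x)$ is a function of $s$ and $x+\theta_0(B_T-B_s)$.

Second, the noise $W$ cannot simply be removed. Take $n=m=1$, $b=\sigma=0$, $\theta=1$, and $\ell=f$. Then

$$V(0,x)=H(x+B_T)+\int_0^Tf(x+B_t)dt.$$

Reversing $B$ on the interval between time $0$ and its last zero before $T$ preserves both Wiener measure and $V(0,\cdot)$. Thus the diffusion, although it smooths $V$, is what makes the order of events recoverable.

The next result shows that the free half-space cannot be replaced by bounded intervals on which $f$ vanishes.

**Theorem 7.1.** *Let $m=1$, $d=n$, $b=0$, $\sigma=I$, $\theta=(1,0,\dots,0)^T$, and $\ell(x,u)=f(x)$. Let $f$ and $H$ be Lipschitz and $2\pi$-periodic in each variable.*

(i) *If $n=1$, then $V(0,\cdot)$ does not generate $\mathcal F^B_T$, whatever $f$ and $H$ are.*

(ii) *If $n\ge3$, $H=0$, and $\hat f(1,k')\ne0$ for all $k'\in\mathbb Z^{n-1}$, then it does.*

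The Fourier coefficients of $V(0,\cdot)$ are

$$\hat H(k)e^{-|k|^2T/2+ik_1B_T}+\hat f(k)\int_0^Te^{-|k|^2t/2+ik_1B_t}dt. \tag{7.1}$$

To prove (i), we cancel more and more modes on shorter and shorter time intervals, following the scheme of Lebeau and Robbiano [16]. In place of controls we use a coupling, based on the next lemma.

**Lemma 7.2.** *Let $w$ be a Brownian bridge on $[0,\tau]$, where $\tau=(1-2^{-1/2})N^{-1/2}$, with endpoints at distance at most one. Put*

$$\mathbf Z=\Big(\int_0^\tau e^{-k^2t/2+ikw_t}dt\Big)_{1\le k\le N}\in\mathbb C^N.$$

*If $N$ is large and $|\zeta|\le\exp(-N^{4/3})$, then the laws of $\mathbf Z$ and $\mathbf Z+\zeta$ are within $CN^{-2}$ in total variation.*

*Proof.* Put $s_l=lN^{-3}$ for $1\le l\le2N$, and define

$$M_{kl}=ik\,e^{-k^2s_l/2+ikw_{s_l}}.$$

Regard $M$ as a real $2N\times2N$ matrix. We bound $M^{-1}$ through the distances between columns, as in [20].

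Given all $w_{s_{l'}}$ with $l'\ne l$, choose a unit vector orthogonal to the other columns. Its scalar product with column $l$ is $\pi(w_{s_l})$, where $\pi$ is a trigonometric polynomial of degree at most $N$. Since $e^{-k^2s_l/2}\ge e^{-1}$, Parseval's identity gives $\sup|\pi|\ge\frac14$.

The Remez inequality (see [18]) states that $\sup|\pi|\le(C/|S|)^{2N}\sup_S|\pi|$ for measurable $S\subset[0,2\pi]$. Hence the set $\{|\pi|\le\frac14N^{-10N}\}$ has measure at most $CN^{-5}$. The conditional density of $w_{s_l}$ modulo $2\pi$ is at most $CN^{3/2}$. Summing over $l$, we find that, outside an event of probability $CN^{-5/2}$, each column is at distance at least $\frac14N^{-10N}$ from the span of the others. Then

$$\|M^{-1}\|\le N^{11N}. \tag{7.2}$$

Let $h=\exp(-N^{5/4})$. By Lévy's construction,

$$w_t=\bar w_t+\sqrt h\sum_lg_l\,\Lambda\big((t-s_l)/h\big).$$

Here $\Lambda$ is the tent function of height $\frac12$ on $[0,1]$, and $g$ is a standard Gaussian vector in $\mathbb R^{2N}$, independent of $\bar w$. Note that $M$ depends only on $\bar w$. Outside an event of probability $CN^{-2}$, bound (7.2) holds and $\bar w$ oscillates by at most $h^{1/3}$ on each $[s_l,s_l+h]$.

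Fix such a $\bar w$, and view $\mathbf Z$ as a function of $g$. On the cube $\mathcal Q=[-N,N]^{2N}$,

$$\partial_l\mathbf Z_k=\tfrac14h^{3/2}\big(M_{kl}+O(N^2h^{1/3})\big).$$

Therefore the map $\Xi(g)=4h^{-3/2}M^{-1}(\mathbf Z(g)-\mathbf Z(0))$ satisfies $\|\nabla\Xi-I\|\le h^{1/4}$ on $\mathcal Q$. It is injective there, and $|\Xi(g)-g|\le h^{1/4}|g|$. By a change of variables, the law of $\Xi(g)$ is within $P(g\notin\mathcal Q)+CN^3h^{1/4}$ of the standard Gaussian law in total variation.

Adding $\zeta$ to $\mathbf Z$ translates $\Xi$ by a vector of length at most $4h^{-3/2}N^{11N}\exp(-N^{4/3})$, which is less than $N^{-2}$ for large $N$. Averaging over $\bar w$ proves the lemma. ∎

*Proof of Theorem 7.1.* (i) Put $N_j=2^j$ and $t_j=N_j^{-1/2}$ for $j\ge j_0$, where $j_0$ is large. We construct two Brownian motions $B$ and $B'$ with the same values at $T$ and at all the $t_j$, by filling in their bridges from right to left. Write

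$$\Delta^j_k=\int_{t_j}^Te^{-k^2t/2}\big(e^{ikB_t}-e^{ikB'_t}\big)dt,\qquad\zeta^j=\big(e^{k^2t_{j+1}/2}\Delta^j_k\big)_{1\le k\le N_j}.$$

On $[t_{j_0},T]$, let the centred bridge of $B'$ be $\cos\vartheta$ times that of $B$ plus $\sin\vartheta$ times an independent copy. Take $\vartheta>0$ so small that $|\zeta^{j_0}|\le\exp(-N_{j_0}^{4/3})$ with probability at least $\frac34$. Note that $B\ne B'$ a.s.

Suppose that both paths have been constructed on $[t_j,T]$ and that $|\zeta^j|\le\exp(-N_j^{4/3})$. If $|B_{t_j}-B_{t_{j+1}}|\le1$, Lemma 7.2 and a maximal coupling provide bridges on $[t_{j+1},t_j]$ for which $\mathbf Z'=\mathbf Z+\zeta^j$, except with probability $CN_j^{-2}$. This identity says that $\Delta^{j+1}_k=0$ for $k\le N_j$.

For $N_j<k\le N_{j+1}$, the trivial bound $|\Delta^{j+1}_k|\le2Te^{-k^2t_{j+1}/2}$ gives

$$|\zeta^{j+1}_k|\le2T\exp\big(-\tfrac12N_j^2(t_{j+1}-t_{j+2})\big)\le2T\exp\big(-\tfrac1{10}N_j^{3/2}\big).$$

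Hence $|\zeta^{j+1}|\le\exp(-N_{j+1}^{4/3})$, and the induction continues. After any failure, we fill in the remaining bridges independently.

Each new bridge has the correct conditional law given everything chosen before it, so $B$ and $B'$ are Brownian motions. For $j_0$ large, the failure probabilities of the inductive steps sum to less than $\frac14$. Thus, with probability at least $\frac12$, we have $\Delta^j_k=0$ for every $k\ge1$ and all large $j$.

On this event, (7.1) shows that the distinct paths $B$ and $B'$ give the same real function $V(0,\cdot)$. So $B$ is not almost surely a measurable function of $V(0,\cdot)$.

(ii) By (7.1), $V(0,\cdot)$ determines $\int_0^Te^{-\lambda t}e^{iB_t}dt$ for all $\lambda=(1+|k'|^2)/2$. Since $n-1\ge2$, the values of $|k'|^2$ include all primes congruent to $1$ modulo $4$, and the sum of their reciprocals diverges. By Müntz's theorem, these exponentials are complete in $L^2(0,T)$. Hence $e^{iB}$ is determined, and so is $B$, by continuity. ∎

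We do not know what happens on the two-dimensional torus, or for general controlled problems on the circle. We also leave open whether Theorem 5.1 survives when $f$ changes sign arbitrarily close to the edge, or when the diffusion is controlled on the half-space.
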